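\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\DIM}{DIM}
\DeclareMathOperator{\DP}{DP}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pd}{\mathbb{P}_{\mathrm{design}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\title{\textbf{Robust Bayesian Credibility and\\ Design-Based Coverage in Finite Populations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
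\maketitle

\begin{abstract}
Kline and Masten (2025) construct an interval for the average treatment effect in a finite population and prove that it has uniform design-based coverage. They also interpret it as an identified set and as a credible set for every prior. We show that the last property forces the no-assumption bounds. We then construct an interval that has all three interpretations at every population size. It is credible on every dataset for all mixtures of priors with Dirichlet process marginals of bounded mass and a copula with boundedly many monotone pieces. To first order its half-width is the normal quantile times the sharp standard error bound, and there is no dataset on which an interval credible for these priors is shorter to first order. In large populations it always lies inside the Kline--Masten interval. We also sharpen their coverage theorem: at conventional levels, the limiting worst-case coverage of their interval is exactly $\sqrt{1-\alpha}$ if and only if the treated share is between $1/3$ and $2/3$.
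\end{abstract}

\section{Introduction}

A randomized experiment is run once. Design-based coverage describes how an interval performs over all the assignments that could have been drawn, but readers want to know what to believe about the one that was. Can a single interval answer both questions in a finite population? If so, how wide must it be?

Kline and Masten (2025), henceforth KM, propose such an interval for the average treatment effect (ATE). It is the identified set under a bound on the imbalance in potential outcomes, with the bound calibrated from the design. Their main theorem (their theorem 3) shows that it covers ATE with design probability at least $1-\alpha$, for every population size and every table of bounded potential outcomes. They also argue that it has posterior probability at least $1-\alpha$ under every prior. Read as a statement about ordinary posteriors, this second claim is false (proposition \ref{prop:all}).

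Our first main contribution is to strengthen the coverage theorem so that it also holds conditionally on the data. Theorem \ref{thm:main} gives a closed-form interval that is an identified set, a uniform confidence set, and, on \emph{every} dataset, a credible set for a nonparametric class of priors. The class allows independent, rank-preserving, rank-reversing and many other relations between the two potential outcomes. The conditional guarantee is free to first order, since the leading term is that of the asymptotic interval of Aronow, Green, and Lee (2014). Theorem \ref{thm:lower} shows that this term cannot be reduced on any dataset, and determines how strong the priors can be before root-$N$ inference, or any shrinking interval, becomes impossible.

Our second main contribution concerns the KM interval itself. For large $N$ it contains ours on every dataset, and it can be wider by an arbitrarily large factor (theorem \ref{thm:inside}). For designs that are not too unbalanced, its worst-case error probability converges to $1-\sqrt{1-\alpha}$, about half of what KM's theorem allows (theorem \ref{thm:level}).

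\subsection{An Approach to Conditioning on the Data}

Consider 100 units with outcomes in $[0,1]$. Fifty are treated and have outcome 1, and the other fifty have outcome 0. KM's 95\% interval excludes zero, by \eqref{eq:cheb} below. Now take a prior under which treatment has no effect on anyone and outcomes are fair coin flips. These data have positive probability, and the posterior probability of the interval is zero. The holder of this prior simply concludes that the assignment was unlucky. In other words, the assignment is independent of the table of potential outcomes before the data are seen, but the data can be informative about the realized imbalance. Its posterior need not be a mixture of design distributions.

Our approach is to work with ranks. A Dirichlet process prior of mass $s$ learns about the outcome distribution, but it learns almost nothing about \emph{which ranks} were treated. We show that, whatever the data, the posterior ranks of the observed units can be coupled to within $s+2$ positions of a fresh random sample. The posterior of the estimation error is then close to its distribution in a new experiment, run on a population with the observed marginals and the prior's copula. Both that distribution and the true design distribution are approximately normal, and both variances are largest when treatment preserves ranks. One critical value therefore serves both purposes.

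\subsection{Related Literature}

The closest work is KM, whose framework and notation we use. Sandoval et al.\ (2026) and Freidling (2026) have since derived explicit nonasymptotic confidence intervals for ATE. These rest on exponential inequalities, whose multipliers exceed the normal quantile, and come with no posterior guarantee. The variance bound we use is due to Aronow, Green, and Lee (2014), and Imbens and Menzel (2021) bootstrap from the same least favorable coupling. Both of those papers are asymptotic and frequentist. Exact coverage with Gaussian first-order width is a known idea for bounded means (Romano and Wolf 2000; Austern and Mackey 2022). What we add is a guarantee that holds simultaneously and conditionally on every dataset, together with a lower bound that is also dataset by dataset.

Rubin (1978) developed Bayesian inference for finite population causal effects, and Ding and Li (2018) review the practice of treating the association between potential outcomes as a sensitivity parameter. Classes of Dirichlet priors with bounded mass come from Walley (1996) and Benavoli et al.\ (2015). The idea that a vague prior leaves ranks uniformly distributed is due to Hill (1968); lemma \ref{lem:ranks} is a quantitative version. For a single sample, Lo (1988) shows that Dirichlet posteriors agree asymptotically with finite population sampling theory, and Diaconis and Freedman (1990) bound multinomial posteriors uniformly over datasets. Gaffke's Dirichlet-weighted interval for a mean is exactly valid for independent data (Vlassis and Thomas 2026; see also Ming et al.\ 2026), and arXiv:2612.27913 studies related intervals under sampling without replacement. These one-sample results do not involve two arms linked by an unidentified copula.

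\section{Finite Populations and Priors}

\subsection{The Kline--Masten Interval}

\textbf{1. The population:} A table $(Y_i(1),Y_i(0))_{i\le N}$ with columns $Y(1)$ and $Y(0)$.

\smallskip\noindent\textbf{2. Assumptions:} We maintain KM's two assumptions throughout, with outcomes rescaled.

\begin{assumption}[Bounded outcomes]\label{a:bounded}
Every entry of the table lies in $[0,1]$.
\end{assumption}

\begin{assumption}[Random assignment]
The assignment $X\in\{0,1\}^N$ is independent of the table and uniform over vectors with $N_1\ge1$ ones and $N_0=N-N_1\ge1$ zeros.
\end{assumption}

\noindent\textbf{3. The parameter:} The ATE, $\theta=N^{-1}\sum_i(Y_i(1)-Y_i(0))$.

\smallskip\noindent\textbf{4. The data:} $D=(X_i,Y_i(X_i))_{i\le N}$. A \emph{completion} is a table that satisfies \ref{a:bounded} and agrees with $D$. The outcomes observed in arm $x$ have mean $\bar Y_x$, empirical cdf $\hat F_x$ and quantile function $\hat Q_x$.

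\smallskip
Let $\rho_x=N_x/N$ and $n=N_1N_0/N$. Then $1/n=1/N_1+1/N_0$ and $1/2\le n\le\min\{N_1,N_0,N/4\}$. For $w\in\mathbb R^N$, let $\DIM(w)$ be its mean over treated units minus its mean over controls. The estimator $\hat\theta=\bar Y_1-\bar Y_0$ satisfies
\begin{equation}\label{eq:error}
\hat\theta-\theta=\DIM\big(\rho_0Y(1)+\rho_1Y(0)\big).
\end{equation}
The \emph{identified set} under a restriction is the set of ATEs of the completions that satisfy it. Under $\max_x|\DIM(Y(x))|\le K$, KM's theorem 1 shows that it is $\Theta_I(K)=[\hat\theta-M_-,\hat\theta+M_+]$, where
\begin{equation}\label{eq:margins}
\begin{aligned}
M_-&=\rho_0\min\{K,\bar Y_1\}+\rho_1\min\{K,1-\bar Y_0\},\\
M_+&=\rho_0\min\{K,1-\bar Y_1\}+\rho_1\min\{K,\bar Y_0\}.
\end{aligned}
\end{equation}
The no-assumption bounds $\Theta_I(\infty)=\Theta_I(1)$ always contain $\theta$. Let $K(\alpha)$ be the least $K$ such that, for every completion, a fresh assignment gives $\max_x|\DIM(Y(x))|\le K$ with probability at least $1-\alpha$. KM's theorem 3 states that $\Pd(\theta\in\Theta_I(K(\alpha)))\ge1-\alpha$ for every table. Each $\DIM(Y(x))$ has mean zero and variance at most $1/(2n)$, so Chebyshev's inequality gives
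\begin{equation}\label{eq:cheb}
K(\alpha)\le(\alpha n)^{-1/2}.
\end{equation}

\subsection{Which Priors?}

\begin{proposition}\label{prop:all}
Fix a dataset. A set that has positive posterior probability under every exchangeable prior that gives this dataset positive probability must contain $\Theta_I(\infty)$.
\end{proposition}

Some restriction on priors is therefore unavoidable. We index ours by two positive integers: $s$ limits the information in the prior and $m$ limits the complexity of the dependence.

\begin{definition}\label{def:copula}
The law $C$ of a pair $(U,V)$ with uniform marginals is a \emph{copula of order $m$} if $[0,1]$ can be split into at most $m$ intervals, on each of which the conditional law of $V$ given $U=u$ is stochastically nondecreasing or nonincreasing in $u$, and the same holds with $U$ and $V$ interchanged.
\end{definition}

\begin{definition}\label{def:priors}
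A \emph{basic prior} is specified by nonzero measures $\nu_1,\nu_0$ on $[0,1]$, each of mass at most $s$, and a copula $C$ of order $m$. It draws Dirichlet processes $F_x\sim\DP(\nu_x)$ and pairs $(U_i,V_i)\sim C$, all independently, and sets $Y_i(1)=Q_1(U_i)$ and $Y_i(0)=Q_0(V_i)$, where $Q_x$ is the quantile function of $F_x$. The class $\cG(s,m)$ consists of all mixtures of basic priors.
\end{definition}

Independence, rank preservation ($V=U$), rank reversal ($V=1-U$) and all Gaussian copulas have order 1. Every $m\times m$ checkerboard copula has order $m$. The mixing law of $(\nu_1,\nu_0,C)$ is arbitrary, so hierarchical priors that link the arms are included. Since $\DP(sH)$ concentrates at $H$ as $s\to\infty$ and checkerboards approximate any copula, every prior under which units are conditionally iid is a weak limit of priors from these classes.

For a basic prior, $\Pi(\cdot\mid D)$ denotes the posterior obtained by conjugate updating (Ferguson 1973), which is defined for every dataset. The posterior of a mixture is a mixture of these, and our bounds hold whatever its weights are. We call a set \emph{credible} at $D$ if $\Pi(\theta\in\text{set}\mid D)\ge1-\alpha$ for all $\Pi\in\cG(s,m)$.

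\section{An Interval with Three Interpretations}

\subsection{Construction}

Let $\Phi$ be the standard normal cdf, $Z\sim\Phi$, and $z(a)=\Phi^{-1}(1-a/2)$. With $U$ uniform on $[0,1]$, define
\[
\hat\sigma^2=\frac1n\var\big[\rho_0\hat Q_1(U)+\rho_1\hat Q_0(U)\big].
\]
Apart from degrees-of-freedom corrections, this is the variance estimator of Aronow, Green, and Lee (2014). Fix $\alpha\in(0,1)$ and set
\[
\beta=\frac\alpha8(2n)^{-1/6},\qquad
\varepsilon=\frac{n^{-3/4}}{\sqrt\beta},\qquad
e=\varepsilon+\frac2{n\beta}+\frac{(m+2)(s+3)}n .
\]
Our interval, which can be computed by sorting the outcomes, is
\[
\cC=[\hat\theta-\bar K,\hat\theta+\bar K]\cap\Theta_I(\infty),
\qquad \bar K=z(\alpha-4\beta)(\hat\sigma+\varepsilon)+e .
\]
Below, $c_\alpha$ denotes a finite constant that depends only on $\alpha$ and may change between occurrences.

\begin{theorem}\label{thm:main}
For all $N_1,N_0,s,m\ge1$ and $\alpha\in(0,1)$:
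\begin{enumerate}
\item $\cC$ is the identified set for $\theta$ under the restriction $|\DIM(\rho_0Y(1)+\rho_1Y(0))|\le\bar K$.
\item $\Pi(\theta\in\cC\mid D)\ge1-\alpha$ for every dataset $D$ and every $\Pi\in\cG(s,m)$.
\item $\Pd(\theta\in\cC)\ge1-\alpha$ for every table.
\item On every dataset, $\bar K\le z(\alpha)\hat\sigma+c_\alpha n^{-2/3}+(m+2)(s+3)/n$.
\end{enumerate}
\end{theorem}

Part 3 is the conclusion of KM's theorem under the same assumptions, and it does not involve the priors. Part 2 follows from the next result, a normal approximation to the posterior whose error does not depend on the data. Ties, binary outcomes and outcomes with no variation are all allowed.

\begin{proposition}\label{prop:posterior}
Fix a dataset and a basic prior with copula $C$. Let $\sigma_C^2=n^{-1}\var[\rho_0\hat Q_1(U)+\rho_1\hat Q_0(V)]$, where $(U,V)\sim C$. Then $\sigma_C\le\hat\sigma$, with equality if $V=U$. For either sign and every $t\in\mathbb R$,
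\[
\Pi\big(\pm(\theta-\hat\theta)>t+e\mid D\big)\le\Prob(\sigma_CZ>t)+2\beta .
\]
\end{proposition}

\subsection{The Cost of Robustness}

Frequentist optimality is necessarily a statement about averages over datasets. Credibility is required on each dataset separately, which permits a pointwise lower bound.

\begin{theorem}\label{thm:lower}
Let $\alpha<1/2$. On every dataset, every credible interval has length at least
\[
\max\Big\{2z(\alpha)\hat\sigma-c_\alpha n^{-2/3},\ \ \frac{s}{4n+2s}-n^{-1/2}\Big\}.
\]
\end{theorem}

Hold $m$ fixed and let $n\to\infty$. By theorems \ref{thm:main} and \ref{thm:lower}, intervals with all three interpretations can shrink to a point if and only if $s=o(n)$, and can have length $O(n^{-1/2})$ if and only if $s=O(\sqrt n)$. If $s=o(\sqrt n)$, the length of $\cC$ is within $o(n^{-1/2})$ of the shortest possible, uniformly over datasets. This holds even against competitors that are not required to have frequentist coverage.

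\subsection{Moderate Population Sizes}

The constants in $\bar K$ are large, and its remainder is negligible only in very large experiments. The following variant gives up the sharp leading term in exchange for a small remainder.

\begin{proposition}\label{prop:hoeffding}
Parts 1--3 of theorem \ref{thm:main} also hold with $\bar K$ replaced by
\[
\sqrt{\frac{(1+1/\max\{N_1,N_0\})\log(2/\alpha)}{2n}}+\frac{(m+1)(s+3)}n .
\]
\end{proposition}

The first term is the half-width of the interval centered at $\hat\theta$ that Freidling (2026, proposition 4.1) proves has design coverage at least $1-\alpha$ under our assumptions. For fixed $s$ and $m$, widening it by $O(1/n)$ thus makes it credible.

\section{Comparison with the Kline--Masten Interval}

In the asymptotic statements of this section, $N\to\infty$, $\rho_x\to r_x\in(0,1)$, $sm=o(\sqrt N)$, and $\alpha$ is fixed.

\subsection{Width}

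\begin{theorem}\label{thm:inside}
For all sufficiently large $N$, $\cC\subseteq\Theta_I(K(\alpha))$ on every dataset. Moreover, $\liminf_N\inf_D\sqrt n\,K(\alpha)\ge z(\alpha)/\sqrt8$.
\end{theorem}

Hence KM's Bayesian interpretation is correct for $\cG(s,m)$ once $N$ is large. However, $\sqrt nK(\alpha)$ stays away from zero however little the outcomes vary, whereas $\sqrt n\bar K$ scales with their standard deviation.

The slack in $\bar K$ can be removed by a worst-case calibration in the spirit of KM. Let
\[
\cI(K)=\Theta_I(\max\{K,K(\alpha)\})\cap[\hat\theta-K,\hat\theta+K].
\]
Let $K_B\ge0$ be the least $K$ at which $\cI(K)$ is credible on the observed data. Let $\lambda\ge0$ be the least constant such that $\cI(K_D)$, with $K_D=\min\{K(\alpha),z(\alpha)\hat\sigma+\lambda\}$, has design coverage at least $1-\alpha$ for every table. Put $K^*=\max\{K_B,K_D\}$.

\begin{corollary}\label{cor:exact}
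For every $N$, $\cI(K^*)$ is an identified set and satisfies parts 2 and 3 of theorem \ref{thm:main}. It is contained in $\Theta_I(K(\alpha))$ on every dataset at which the latter is credible. For all sufficiently large $N$, $K^*$ obeys the bound in part 4.
\end{corollary}

We do not have an efficient algorithm for $K^*$.

\subsection{Coverage}

\begin{theorem}\label{thm:level}
Let $\alpha\le0.15$. If $1/3\le r_1\le2/3$, then
\[
\lim_{N\to\infty}\ \inf_{\text{tables}}\Pd\big(\theta\in\Theta_I(K(\alpha))\big)
=\lim_{N\to\infty}\ \inf_{D,\ \Pi\in\cG(s,m)}\Pi\big(\theta\in\Theta_I(K(\alpha))\mid D\big)
=\sqrt{1-\alpha}.
\]
For every other $r_1\in(0,1)$, both infima have limit superior strictly below $\sqrt{1-\alpha}$.
\end{theorem}

For example, in a large balanced experiment KM's 90\% interval has worst-case coverage 94.9\%. Their calibration guards against two independent imbalances, whereas only one combination of them enters \eqref{eq:error}.

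The limit cannot be dropped. Take $N_1=N_0=3$, $\alpha=0.1$ and $Y(1)=Y(0)=(1,1,1,0,0,0)$. Two of the 20 assignments give $|\hat\theta|=1$. For any completion of either dataset, the other 18 assignments give imbalances of at most $2/3$. So $K(\alpha)\le2/3$, both intervals miss $\theta=0$, and coverage is $0.9$.

\section{Conclusion}

No informative interval for ATE is credible under all priors. Once the strength of the prior and the complexity of its copula are bounded, however, one interval can be an identified set, a credible set on every dataset and a confidence set for every population, with the smallest possible first-order width. We do not claim that the remainder $n^{-2/3}$ or the dependence on $m$ is sharp. Our closed forms are also uninformative in populations as small as KM's two main applications, where corollary \ref{cor:exact} applies but computation remains open.

\section*{References}
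\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aronow, P.~M., D.~P. Green, and D.~K.~K. Lee (2014): ``Sharp bounds on the variance in randomized experiments,'' \emph{Annals of Statistics}, 42.

Austern, M. and L. Mackey (2022): ``Efficient concentration with Gaussian approximation,'' arXiv:2208.09922.

Benavoli, A., F. Mangili, F. Ruggeri, and M. Zaffalon (2015): ``Imprecise Dirichlet process with application to the hypothesis test on the probability that $X\le Y$,'' \emph{Journal of Statistical Theory and Practice}, 9.

Diaconis, P. and D. Freedman (1990): ``On the uniform consistency of Bayes estimates for multinomial probabilities,'' \emph{Annals of Statistics}, 18.

Ding, P. and F. Li (2018): ``Causal inference: A missing data perspective,'' \emph{Statistical Science}, 33.

Duttweiler, D.~L. (1973): ``The mean-square error of Bahadur's order-statistic approximation,'' \emph{Annals of Statistics}, 1.

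Ferguson, T.~S. (1973): ``A Bayesian analysis of some nonparametric problems,'' \emph{Annals of Statistics}, 1.

Freidling, T. (2026): ``Randomization inference with concentration inequalities,'' arXiv:2609.18586.

Goldstein, L. (2010): ``Bounds on the constant in the mean central limit theorem,'' \emph{Annals of Probability}, 38.

H\'ajek, J. (1960): ``Limiting distributions in simple random sampling from a finite population,'' \emph{Publications of the Mathematical Institute of the Hungarian Academy of Sciences}, 5.

Hill, B.~M. (1968): ``Posterior distribution of percentiles: Bayes' theorem for sampling from a population,'' \emph{Journal of the American Statistical Association}, 63.

Imbens, G. and K. Menzel (2021): ``A causal bootstrap,'' \emph{Annals of Statistics}, 49.

Kline, B. and M.~A. Masten (2025): ``Finite population identification and design-based sensitivity analysis,'' arXiv:2504.14127, version of May 8, 2026.

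Lo, A.~Y. (1988): ``A Bayesian bootstrap for a finite population,'' \emph{Annals of Statistics}, 16.

Marchal, O. and J. Arbel (2017): ``On the sub-Gaussianity of the Beta and Dirichlet distributions,'' \emph{Electronic Communications in Probability}, 22.

Ming, J., A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith (2026): ``A triply efficient finite-sample confidence interval for bounded means,'' arXiv:2607.18661.

``Nonasymptotic confidence intervals for finite population means using spacings'' (2026), arXiv:2612.27913.

Romano, J.~P. and M. Wolf (2000): ``Finite sample nonparametric inference and large sample efficiency,'' \emph{Annals of Statistics}, 28.

Rubin, D.~B.\ (1978): ``Bayesian inference for causal effects: The role of randomization,'' \emph{Annals of Statistics}, 6.

Sandoval, R.~J., S. Balakrishnan, A. Feller, M.~I. Jordan, and I. Waudby-Smith (2026): ``On nonasymptotic confidence intervals for treatment effects in randomized experiments,'' arXiv:2601.11744.

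\v{S}id\'ak, Z. (1967): ``Rectangular confidence regions for the means of multivariate normal distributions,'' \emph{Journal of the American Statistical Association}, 62.

Vlassis, N. and P.~S. Thomas (2026): ``An exact distribution-free test for means of nonnegative random variables,'' arXiv preprint.

Walley, P. (1996): ``Inferences from multinomial data: Learning about a bag of marbles,'' \emph{Journal of the Royal Statistical Society B}, 58.

\endgroup

\appendix
\section{Proofs of Main Results}

The lemmas are stated and proved in appendix \ref{app:lemmas}. Write $\Psi(t)=2\Phi(t)-1$, with the convention $\Psi(k/0)=1$. The variance of a vector is taken with divisor $N$. We use the Hoeffding--Fr\'echet inequality: among pairs with given marginals, covariance is largest when both coordinates are nondecreasing functions of one uniform variable.

\begin{proof}[Proof of proposition \ref{prop:all}]
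For $t\in\Theta_I(\infty)$, take a completion with ATE $t$ and permute its rows uniformly at random. This prior is exchangeable, gives the dataset positive probability, and has $\theta=t$ surely.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:posterior}]
The comparison of $\sigma_C$ with $\hat\sigma$ is the Hoeffding--Fr\'echet inequality. Reflecting all outcomes by $y\mapsto1-y$ and all latent variables by $u\mapsto1-u$ maps basic priors to basic priors, preserves $\sigma_C$ and reverses the sign of $\theta-\hat\theta$. So it suffices to treat the plus sign. Let $T_x=\{i:X_i=x\}$ and $d=s+2$.

\textbf{1. The posterior.} For $i\in T_1$ write $V_i=\chi(U_i,\eta_i)$, where $\chi(u,\cdot)$ is the conditional quantile function of $V$ given $U=u$ and $\eta_i$ is an independent uniform. For $i\in T_0$ write $U_i$ in terms of $(V_i,\eta_i)$ in the same way. Under the prior, the three blocks
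\[
\big(F_1,(U_i)_{i\in T_1}\big),\qquad\big(F_0,(V_i)_{i\in T_0}\big),\qquad(\eta_i)_{i\le N}
\]
are independent. The treated outcomes are a function of the first block and the control outcomes of the second. So the blocks remain independent given $D$, the $\eta_i$ remain iid uniform, and each of the first two blocks has the law in lemma \ref{lem:ranks}. That lemma supplies iid uniform samples $(U_i^*)_{i\in T_1}$ and $(V_i^*)_{i\in T_0}$, independent of each other and of $\eta$. Their counting functions are within $d$ of those of $(U_i)_{i\in T_1}$ and $(V_i)_{i\in T_0}$. Also,
\begin{equation}\label{eq:decomp}
\theta-\hat\theta=\rho_0\Big(\frac1{N_0}\sum_{i\in T_0}Q_1(U_i)-\bar Y_1\Big)-\rho_1\Big(\frac1{N_1}\sum_{i\in T_1}Q_0(V_i)-\bar Y_0\Big).
\end{equation}

\textbf{2. Passing through the copula.} In the treated arm, the order statistics satisfy $U^*_{(j-d)}\le U_{(j)}\le U^*_{(j+d)}$ whenever the indices exist. Consider one of the intervals of definition \ref{def:copula}; almost surely no point falls on its boundary. If $\chi$ is nondecreasing in $u$ there, match each $U_{(j)}$ in the interval to $U^*_{(j-d)}$, provided this point exists and lies in the same interval. Otherwise use $U^*_{(j+d)}$, with the same proviso. The two counting functions differ by at most $d$ at the endpoints, so at most $2d$ of the $U_{(j)}$ in each interval are unmatched.

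Extend this injective matching to a bijection $\pi$ of $T_1$ without using $\eta$, and set $V^*_{\pi(i)}=\chi(U^*_{\pi(i)},\eta_i)$. The pairs $(U_i^*,V_i^*)_{i\in T_1}$ are then iid with law $C$, and $V^*_{\pi(i)}\le V_i$ for all but $2dm$ indices. Since $Q_0$ is nondecreasing with values in $[0,1]$,
\[
\sum_{i\in T_1}Q_0(V_i)\ge\sum_{i\in T_1}Q_0(V_i^*)-2dm .
\]
The same construction in the control arm, matching in the opposite directions, gives
\[
\sum_{i\in T_0}Q_1(U_i)\le\sum_{i\in T_0}Q_1(U_i^*)+2dm .
\]
The two constructions use independent blocks, so all $N$ starred pairs are iid with law $C$.

\textbf{3. Eliminating $F_1$ and $F_0$.} For $y\in[0,1)$ define
\[
l_y=\max\{N_1\hat F_1(y)-d,\,0\},\qquad l'_y=\min\{N_0\hat F_0(y)+d+1,\,N_0+1\}.
\]
Let $B_y$ be the $l_y$th order statistic of $(U_i^*)_{i\in T_1}$, equal to 0 if $l_y=0$. Let $B'_y$ be the $l'_y$th order statistic of $(V_i^*)_{i\in T_0}$, equal to 1 if $l'_y=N_0+1$. Their means $p_y=l_y/(N_1+1)$ and $p'_y=l'_y/(N_0+1)$ satisfy
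\begin{equation}\label{eq:p}
0\le\hat F_1(y)-p_y\le\frac{d+1}{N_1},\qquad0\le p'_y-\hat F_0(y)\le\frac{d+1}{N_0}.
\end{equation}
Exactly $N_1\hat F_1(y)$ of the treated $U_i$ are at most $F_1(y)$. Hence $B_y\le F_1(y)$, and similarly $F_0(y)\le B'_y$.

Let $G_x$ and $H_x$ be the empirical cdfs of $(U_i^*)_{i\in T_x}$ and $(V_i^*)_{i\in T_x}$. Insert step 2 and the identities $Q_x(u)=\int_0^1\one\{u>F_x(y)\}\,dy$ and $\bar Y_x=\int_0^1(1-\hat F_x(y))\,dy$ into \eqref{eq:decomp}. By \eqref{eq:p} and $N\ge4n$,
\begin{equation}\label{eq:W}
\theta-\hat\theta\le\frac{4dm}N+\frac{d+1}n+W\le\frac{(m+1)(s+3)}n+W,
\end{equation}
where
\[
W=\rho_0\int_0^1\big(p_y-G_0(B_y)\big)dy-\rho_1\int_0^1\big(p'_y-H_1(B'_y)\big)dy .
\]

\textbf{4. Linearization.} Apply lemma \ref{lem:order} to the first integrand with $q=\hat F_1(y)$ and to the second with $q=\hat F_0(y)$. By \eqref{eq:p} and Minkowski's inequality, $W=S+R$, where $\|R\|_2\le n^{-3/4}+\sqrt{s+3}/n$ and
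\[
S=\rho_0\int_0^1(G_1-G_0)(\hat F_1(y))\,dy+\rho_1\int_0^1(H_1-H_0)(\hat F_0(y))\,dy=-\DIM(w^*).
\]
Here $w_i^*=\rho_0\hat Q_1(U_i^*)+\rho_1\hat Q_0(V_i^*)$. The $w_i^*$ are iid in $[0,1]$ and $X$ is fixed. So $S$ is a sum of independent centered terms bounded by $1/n$, with variance $\sigma_C^2$. Now apply lemma \ref{lem:normal}. Because
\[
\frac{\sqrt{s+3}}{n\sqrt\beta}\le\frac{s+3}{2n}+\frac1{2n\beta},
\]
\eqref{eq:W} gives $\theta-\hat\theta\le\sigma_CZ+e$ outside an event of probability at most $2\beta$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}]
\textbf{Part 1.} By \eqref{eq:error}, the restriction says exactly that $|\hat\theta-\theta|\le\bar K$.

\textbf{Part 2.} Apply proposition \ref{prop:posterior} to both signs with $t=z(\alpha-4\beta)\hat\sigma$. Under each basic prior, $\Pi(|\theta-\hat\theta|>\bar K\mid D)\le(\alpha-4\beta)+4\beta$. The bound passes to mixtures, and $\theta\in\Theta_I(\infty)$ always.

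\textbf{Part 3.} Fix a table, and let $w=\rho_0Y(1)+\rho_1Y(0)$ and $\sigma^2=\var(w)/n$. By \eqref{eq:error} and lemmas \ref{lem:normal} and \ref{lem:hajek},
\begin{equation}\label{eq:freq}
\Pd\Big(|\hat\theta-\theta|>z(\alpha-4\beta)\sigma+\varepsilon+\frac1{n\beta}\Big)\le\alpha-2\beta .
\end{equation}
In this part let $F_x$ and $Q_x$ be the cdf and quantile function of column $x$. Put $f=\rho_0Q_1(U)+\rho_1Q_0(U)$ and $g=\rho_0\hat Q_1(U)+\rho_1\hat Q_0(U)$. Conditionally on $X$,
\[
n(\sigma^2-\hat\sigma^2)\le\var f-\var g=\cov(f-g,f+g)\le2\sum_x\rho_{1-x}\int_0^1|\hat Q_x(u)-Q_x(u)|\,du .
\]
Each integral equals $\int_0^1|\hat F_x(y)-F_x(y)|\,dy$. Its design expectation is at most $1/(2\sqrt n)$, because $\hat F_x(y)$ is unbiased with variance at most $1/(4N_x)$. Markov's inequality gives $\Pd(\sigma^2>\hat\sigma^2+\varepsilon^2)\le\beta$. Combine this with \eqref{eq:freq}.

\textbf{Part 4.} We have $4\beta\le\alpha/2$, so $z(\alpha-4\beta)\le z(\alpha)+c_\alpha n^{-1/6}$. Also $\hat\sigma\le n^{-1/2}/2$, and both $\varepsilon$ and $1/(n\beta)$ are at most $c_\alpha n^{-2/3}$.
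\end{proof}

\begin{proof}[Proof of theorem \ref{thm:lower}]
Let $[\hat\theta+l,\hat\theta+u]$ be credible. We use only base measures with an atom at every observed outcome, so the dataset has positive prior probability.

\textbf{First bound.} Assume $\hat\sigma>0$. Take base measures of mass 1 and the copula $V=U$. Let $e_1\le c_\alpha n^{-2/3}$ be the value of $e$ at $s=m=1$. Applying proposition \ref{prop:posterior} to both signs,
\begin{align*}
1-\alpha&\le\Pi(\theta-\hat\theta\ge l\mid D)+\Pi(\hat\theta-\theta\ge-u\mid D)-1\\
&\le\Prob(l-e_1\le\hat\sigma Z\le u+e_1)+4\beta\le\Psi\Big(\frac{u-l+2e_1}{2\hat\sigma}\Big)+4\beta .
\end{align*}
Thus $u-l\ge2z(\alpha+4\beta)\hat\sigma-2e_1\ge2z(\alpha)\hat\sigma-c_\alpha n^{-2/3}$.

\textbf{Second bound.} Take the independence copula and base measures of mass $s$, and let $h_x$ be the mean of $\nu_x/s$. Given $D$, the missing entries of column $x$ are iid draws from a Dirichlet process of mass $N_x+s$. Their average has mean $(N_x\bar Y_x+sh_x)/(N_x+s)$ and variance at most
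\[
\frac1{4(N_x+s+1)}+\frac1{4N_{1-x}}\le\frac1{4n}.
\]
So the posterior standard deviation of $\theta$ is at most $1/(2\sqrt n)$. An interval of probability above $1/2$ contains every median, and a median is within one standard deviation of the mean. As $(h_1,h_0)$ tends to $(1,0)$ and to $(0,1)$, the limiting posterior means of $\theta$ differ by
\[
\frac{\rho_0s}{N_1+s}+\frac{\rho_1s}{N_0+s}\ge\frac{s}{4n+2s}.
\]
The inequality holds because the smaller arm has at most $2n$ units and carries weight at least $1/2$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:hoeffding}]
Part 1 is unchanged, and part 3 follows from Freidling's result quoted after the statement. For part 2, $W$ in \eqref{eq:W} is an average of variables covered by the second part of lemma \ref{lem:order}. Jensen's inequality gives $\E\exp(tW)\le\exp(t^2/(8n))$, so $\Prob(W>u)\le\exp(-2nu^2)$ for $u>0$. Reflection gives the other tail.
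\end{proof}

\begin{proof}[Proof of theorem \ref{thm:inside}]
It suffices to prove both claims along sequences of datasets. By compactness and \eqref{eq:cheb}, we may pass to a subsequence as in lemma \ref{lem:K}. Taking $q=1/2$ there gives $t_x(q)^2\ge r_{1-x}/4>0$. Hence $k\ge z(\alpha)\max_x t_x(1/2)\ge z(\alpha)/\sqrt8$, which is the second claim. Since $\Psi(k/t_x(1/2))<1$, the lemma also gives $k>z(\alpha)\omega_x$ for both $x$. By theorem \ref{thm:main} and the triangle inequality for standard deviations,
\[
\limsup\sqrt n\bar K\le z(\alpha)(r_0\omega_1+r_1\omega_0)<k .
\]
Consider $M_-$ in \eqref{eq:margins} at $K=K(\alpha)$. Along a further subsequence, one of three cases always occurs.
\begin{itemize}
\item Both minima equal $K(\alpha)$. Then $M_-=K(\alpha)>\bar K$ eventually.
\item Neither does. Then $\hat\theta-M_-$ is the lower endpoint of $\Theta_I(\infty)$.
\item Exactly one does, say $\bar Y_1<K(\alpha)\le1-\bar Y_0$. Then $\mu_1=0$, so $\omega_1=0$, and $\liminf\sqrt nM_-\ge r_1k>z(\alpha)r_1\omega_0\ge\limsup\sqrt n\bar K$.
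\end{itemize}
In each case the lower endpoint of $\cC$ is eventually at least $\hat\theta-M_-$. The upper endpoints are symmetric.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:exact}]
By \eqref{eq:error}, $\cI(K)$ is the identified set when each column's imbalance is at most $\max\{K,K(\alpha)\}$ and the weighted imbalance is at most $K$. These sets are nested, with $\cI(K)=\bigcap_{K'>K}\cI(K')$, $\cI(K(\alpha))=\Theta_I(K(\alpha))$ and $\cI(1)=\Theta_I(\infty)$. So $K_B$ exists, and $\lambda$ exists because $\lambda=1$ is feasible by KM's theorem 3. Nesting gives both probability guarantees. If $\Theta_I(K(\alpha))$ is credible, then $K_B\le K(\alpha)$, so $K^*\le K(\alpha)$.

For large $N$, theorem \ref{thm:inside} gives $\cC\subseteq\cI(\min\{K(\alpha),K\})$ on every dataset whenever $K\ge\bar K$. By theorem \ref{thm:main}, $K_B\le\bar K$ and $\lambda\le\sup_D(\bar K-z(\alpha)\hat\sigma)$. Now use its part 4.
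\end{proof}

\begin{proof}[Proof of theorem \ref{thm:level}]
\textbf{Lower bound.} Let $1/3\le r_1\le2/3$. For the first infimum take any sequence of tables. For the second take any sequence of datasets and basic priors. Pass to a subsequence along which the means and standard deviations of the columns, respectively of the observed arms, converge to $\mu_x$ and $\omega_x\le1/2$. In the first case the observed moments converge in probability to the same limits.

By \eqref{eq:error} and lemma \ref{lem:hajek}, respectively by proposition \ref{prop:posterior} and $\sqrt ne\to0$, along a further subsequence $\sqrt n(\hat\theta-\theta)$ has a centered normal limit. Its standard deviation is at most $\bar\omega=r_0\omega_1+r_1\omega_0$. Let $k>0$ be the least number that satisfies all the inequalities \eqref{eq:K} for these limits. Then $\sqrt nK(\alpha)\ge k-o_p(1)$, since otherwise some sequence of realized datasets would contradict lemma \ref{lem:K}. Label the arms so that $\omega_1\ge\omega_0$.

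\emph{Case 1: $\omega_1=0$.} Then $\sqrt n(\hat\theta-\theta)\to0$. By \eqref{eq:margins}, each endpoint is either an endpoint of $\Theta_I(\infty)$ or at distance at least $K(\alpha)\min_x\rho_x$ from $\hat\theta$. Coverage tends to one.

\emph{Case 2: $\omega_1>0$ and $\mu_0\in(0,1)$.} By \eqref{eq:cheb}, $M_-=M_+=K(\alpha)$ with probability tending to one. So the limit inferior of coverage is at least $\Psi(k/\bar\omega)$. Let $t=t_0(1/2)$. Then $t\ge(r_0\omega_0^2+r_1\omega_1^2)^{1/2}\ge r_0\omega_0+r_1\omega_1$, and therefore
\[
\frac{\omega_1+t}2-\bar\omega\ge\frac{3r_1-1}2(\omega_1-\omega_0)\ge0 .
\]
By \eqref{eq:K}, $\Psi(k/\omega_1)$ and $\Psi(k/t)$ are both at least $0.85>\Psi(\sqrt2)$. So $\omega_1$ and $t$ lie in $(0,k/\sqrt2)$. The map $v\mapsto\Psi(k/v)$ is decreasing, and it is concave on this range because its second derivative has the sign of $2-k^2/v^2$. Hence
\[
\Psi(k/\bar\omega)\ge\frac{\Psi(k/\omega_1)+\Psi(k/t)}2\ge\sqrt{\Psi(k/\omega_1)\Psi(k/t)}\ge\sqrt{1-\alpha}.
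\]

\emph{Case 3: $\omega_1>0$ and $\mu_0\in\{0,1\}$.} Now $\omega_0=0$ and $\bar\omega=r_0\omega_1$. With probability tending to one, one of $M_\pm$ equals $K(\alpha)$ and the other is at least $\rho_0K(\alpha)$. The limit inferior of coverage is thus at least $[\Psi(k/\bar\omega)+\Psi(k/\omega_1)]/2$. Since $t_0(1-\mu_0)=\sqrt{r_0r_1}\ge r_0/2\ge\bar\omega$, \eqref{eq:K} gives $\Psi(k/\omega_1)\Psi(k/\bar\omega)\ge1-\alpha$. Apply the arithmetic--geometric mean inequality again.

\textbf{Upper bound.} Let $r_1\in(0,1)$ and $h\in(0,1/2]$. Give $\lfloor N/2\rfloor$ units the potential outcomes $(1,1/2+h)$ and the rest $(0,1/2-h)$. Taking second moments about $1/2$, every completion of every resulting dataset has column variances at most $1/4$ and $\rho_0h^2+\rho_1/4$. Let $t(h)^2=r_0h^2+r_1/4$, and let $k(h)$ solve
\[
\Psi(2k)\,\Psi(k/t(h))=1-\alpha .
\]
By lemma \ref{lem:hajek}, along any sequence of such completions the two scaled imbalances have a subsequence with a centered normal limit. \v{S}id\'ak's (1967) inequality states that any such limit satisfies $\Prob(|Z_1|\le k,|Z_0|\le k)\ge\Prob(|Z_1|\le k)\Prob(|Z_0|\le k)$. It follows that $\limsup\sqrt nK(\alpha)\le k(h)$, uniformly over assignments.

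For these tables $\sqrt n(\hat\theta-\theta)$ has a centered normal limit with standard deviation $\bar\omega(h)=r_0/2+r_1h$. By proposition \ref{prop:posterior}, its posterior has the same limit under a basic prior with $V=U$, on datasets where each arm is asymptotically evenly split between the two types. Since $M_\pm\le K(\alpha)$, both infima have limit superior at most $\Psi(k(h)/\bar\omega(h))$.

At $h=1/2$ this equals $\sqrt{1-\alpha}$, which proves the first claim. At that point $(\log t)'=2r_0$ and $(\log\bar\omega)'=2r_1$, and implicit differentiation gives $(\log k)'=(\log t)'/2=r_0$. So $\log(k/\bar\omega)$ has derivative $1-3r_1$. If $r_1<1/3$, a slightly smaller $h$ gives a value strictly below $\sqrt{1-\alpha}$. If $r_1>2/3$, interchange the arms.
\end{proof}

\section{Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:normal}
Let $S=\sum_i\xi_i$ have variance $\sigma^2$, where the $\xi_i$ are independent, centered and bounded in absolute value by $1/n$. Let $R$ be any square-integrable random variable. On an extended probability space there is a standard normal $Z$ such that
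\[
\Prob\Big(|S+R-\sigma Z|>\frac{\|R\|_2}{\sqrt\beta}+\frac1{n\beta}\Big)\le2\beta .
\]
\end{lemma}

\begin{proof}
For $\sigma>0$, Goldstein (2010) shows that the $L^1$ distance between the cdf of $S/\sigma$ and $\Phi$ is at most $\sigma^{-3}\sum_i\E|\xi_i|^3$. This is at most $1/(n\sigma)$, so the quantile coupling has $\E|S-\sigma Z|\le1/n$. If $\sigma=0$ then $S=0$. Apply Markov's inequality to $|S-\sigma Z|$ and to $R^2$.
\end{proof}

The next lemma uses the coupling of H\'ajek (1960).

\begin{lemma}\label{lem:hajek}
For fixed $w\in[0,1]^N$, $\DIM(w)$ can be written as $S+R$, with $S$ as in lemma \ref{lem:normal}, $\sigma^2=\var(w)/n$ and $\|R\|_2\le n^{-3/4}$. Consequently, if $n\to\infty$ and the covariance matrix of the two columns converges, then $\sqrt n(\DIM(Y(1)),\DIM(Y(0)))$ converges to the centered normal law with the limiting covariance matrix.
\end{lemma}

\begin{proof}
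Draw iid uniforms $\zeta_i$, treat the $N_1$ units with the smallest values, and let $A_i=\one\{\zeta_i\le\rho_1\}$. We have $\DIM(w)=n^{-1}\sum_iX_i(w_i-\bar w)$. Set $S=n^{-1}\sum_i(A_i-\rho_1)(w_i-\bar w)$, which has variance $\var(w)/n$. Given $M=\sum_iA_i$, $nR$ is, up to sign, the sum of $w_i-\bar w$ over a uniform subset of size $|M-N_1|$. So $\E R^2\le n^{-2}\var(w)\E|M-N_1|\le n^{-3/2}$. The limit follows from lemma \ref{lem:normal} and the Cram\'er--Wold device.
\end{proof}

The \emph{counting function} of a sample is $u\mapsto\#\{\text{points}\le u\}$. A \emph{Dirichlet bridge} on $[0,L]$ is $\Gamma(t)=\gamma(t)/\gamma(L)$, where $\gamma$ is a standard gamma process. Write $\Gamma^{-1}(u)=\sup\{t:\Gamma(t)\le u\}$.

\begin{lemma}\label{lem:bridge}
Let $k\ge1$ be an integer and $L\ge k$ be real. A Dirichlet bridge on $[0,L]$ can be coupled with $k$ iid uniforms whose counting function $A$ satisfies $-1\le\Gamma^{-1}(u)-A(u)\le L-k+1$ for all $u\in[0,1)$.
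\end{lemma}

\begin{proof}
Let $J(u)$ count the integers $1\le j<L$ with $\Gamma(j)\le u$, so that $J\le\Gamma^{-1}\le J+1$. The ratios $(1-\Gamma(j))/(1-\Gamma(j-1))$ are independent $\mathrm{Beta}(L-j,1)$ variables. Therefore, in the time scale $-\log(1-u)$, $J$ is a Markov chain that increases by one at rate $(L-1-J)^+$. In the same scale, $A$ increases by one at rate $k-A$.

Couple the chains so that they jump together at the smaller rate, and the faster one jumps alone at the difference of the rates. If $J$ jumps alone, then $L-1-J>k-A$ beforehand, so $J-A<L-k$ afterwards. If $A$ jumps alone, then $k-A>L-1-J\ge k-1-J$ beforehand, so $J-A\ge-1$ afterwards. Both start at zero, so $-1\le J-A\le L-k$ throughout. Finally, draw $\Gamma$ from its conditional law given $J$.
\end{proof}

\begin{lemma}\label{lem:ranks}
Fix $a_1,\dots,a_k\in[0,1]$, ties allowed, and a measure $\nu$ on $[0,1]$ of mass at most $s$. Let $F\sim\DP(\nu+\sum_i\delta_{a_i})$. Given $F$, let the $U_i$ be independent and uniform on $(F(a_i-),F(a_i)]$. Then $(F,U_1,\dots,U_k)$ can be coupled with $k$ iid uniforms so that the two counting functions differ by at most $s+2$ everywhere.
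\end{lemma}

\begin{proof}
Let $\mu=\nu+\sum_i\delta_{a_i}$, with total mass $L\in[k,k+s]$. Represent $F(y)=\Gamma(\mu[0,y])$ with a Dirichlet bridge on $[0,L]$. An observed value $a$ of multiplicity $k_a$ corresponds to the time interval $[\mu[0,a),\mu[0,a]]$, of length $k_a+\nu\{a\}$. The restrictions of $\Gamma$ to these intervals, shifted and rescaled, are independent Dirichlet bridges. They are also independent of $F$, which does not evaluate $\Gamma$ in their interiors.

Apply lemma \ref{lem:bridge} independently to each of these bridges to obtain $k_a$ iid uniforms. Map them affinely into $(F(a-),F(a)]$, and assign them in random order to the indices with $a_i=a$. This gives $(F,U_1,\dots,U_k)$ the required law. Let $A$ be the counting function of the $U_i$. For $u\in[F(a-),F(a))$, lemma \ref{lem:bridge} gives
\[
\nu[0,a)-1\le\Gamma^{-1}(u)-A(u)\le\nu[0,a]+1 .
\]
For $u\in[0,1)$ outside all these cells, $0\le\Gamma^{-1}(u)-A(u)\le s$. Thus $\Gamma^{-1}-A\in[-1,s+1]$ on $[0,1)$. Now apply lemma \ref{lem:bridge} to the whole bridge. It gives $k$ iid uniforms whose counting function $A^*$ also satisfies $\Gamma^{-1}-A^*\in[-1,s+1]$. Subtracting proves the claim.
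\end{proof}

The first part of the next lemma is a two-sample form of a calculation of Duttweiler (1973).

\begin{lemma}\label{lem:order}
Let $G_1,G_0$ be the empirical cdfs of independent uniform samples of sizes $N_1,N_0$. For $0\le l\le N_1+1$, let $B$ be the $l$th order statistic of the first sample, equal to 0 or 1 at the two extremes, and let $p=l/(N_1+1)$. For all $q\in[0,1]$ and $t\in\mathbb R$:
\begin{enumerate}
\item $\|p-G_0(B)-(G_1-G_0)(q)\|_2\le n^{-3/4}+\sqrt{|p-q|/n}$.
\item $\E\exp\{t(p-G_0(B))\}\le\exp(t^2/(8n))$.
\end{enumerate}
The same holds with the arms interchanged.
\end{lemma}

\begin{proof}
\textbf{Part 1.} The variance of $(G_1-G_0)(p)-(G_1-G_0)(q)$ is at most $|p-q|/n$, so it suffices to take $q=p$. The extreme values of $l$ are then trivial. Otherwise the error is $-(R_1+R_2)$, where
\[
R_1=B+G_1(p)-2p,\qquad R_2=G_0(B)-B-G_0(p)+p .
\]
Given the first sample, $R_2$ has mean zero and variance at most $|B-p|/N_0$.

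For $R_1$, let $\xi$ be one member of the first sample. The derivative of $u\mapsto\E[B\mid\xi=u]$ is $\binom{N_1-1}{l-1}u^{l-1}(1-u)^{N_1-l}$, which is the density of $B$ divided by $N_1$. Also $\cov(\one\{\xi>u\},\one\{\xi\le p\})=up-\min\{u,p\}$. Therefore
\[
\cov(B,G_1(p))=-\frac{\E[\min\{B,p\}-Bp]}{N_1}=-\frac{p(1-p)-\E|B-p|/2}{N_1}.
\]
Since $\var B=p(1-p)/(N_1+2)$ and $\var G_1(p)=p(1-p)/N_1$, we get $\E R_1^2\le\E|B-p|/N_1$. Hence $\E(R_1+R_2)^2\le\E|B-p|/n\le n^{-3/2}$.

\textbf{Part 2.} Hoeffding's lemma gives $\E[\exp\{t(B-G_0(B))\}\mid B]\le\exp(t^2/(8N_0))$. Marchal and Arbel (2017) show that a $\mathrm{Beta}(a,b)$ variable is sub-Gaussian with variance proxy at most $1/(4(a+b+1))$. So $\E\exp\{t(p-B)\}\le\exp(t^2/(8N_1))$. Multiply the two bounds.
\end{proof}

\begin{lemma}\label{lem:K}
Consider datasets with $N\to\infty$ and $\rho_x\to r_x\in(0,1)$. Suppose the observed means and standard deviations converge to $\mu_x$ and $\omega_x$, and $\sqrt nK(\alpha)\to k$. Define
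\[
t_x(q)^2=r_x\omega_x^2+r_{1-x}\,q(1-q)+r_0r_1(\mu_x-q)^2 .
\]
Then
\begin{equation}\label{eq:K}
\Psi(k/\omega_x)\,\Psi\big(k/t_{1-x}(q)\big)\ge1-\alpha\qquad\text{for all }x\in\{0,1\},\ q\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
Fill the missing entries of column $x$ with independent Bernoulli$(\mu_x)$ draws, and those of the other column with independent Bernoulli$(q)$ draws. Within each arm the covariance of the two columns tends to zero in probability, and column $x$ has the same limiting mean in both arms. So there is a sequence of completions whose columns have limiting covariance zero and limiting standard deviations $t_x(\mu_x)$ and $t_{1-x}(q)$. Moreover $t_x(\mu_x)\ge\omega_x$, because $\omega_x^2\le\mu_x(1-\mu_x)$.

By lemma \ref{lem:hajek}, the scaled imbalances of these completions under a fresh assignment converge to independent normals. The definition of $K(\alpha)$ then gives $\Psi(k'/\omega_x)\Psi(k'/t_{1-x}(q))\ge1-\alpha$ for every $k'>k$. Let $k'\downarrow k$.
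\end{proof}

\end{document}
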